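# Breakdown point and maximum bias of Bayesian nonparametric regression with unknown residual density

Claude

*Autonomous unpublished manuscript*

**Abstract** Flexible priors on the residual density are widely used to make Bayesian regression robust. We determine how much contamination the resulting posteriors withstand. For a Gaussian process prior on the regression function and a rich prior on symmetric, predictor-dependent residual densities, we identify the limit of the posterior at every conditional density satisfying two logarithmic moment conditions. At each predictor value it selects a center about which the response is most nearly symmetric in Jensen–Shannon divergence. Its asymptotic breakdown point is $0.2271\ldots$, the root of an entropy equation. Its maximum bias under contamination $\varepsilon\to0$ is asymptotic to $\{2\varepsilon\log 2/I\}^{1/2}$, where $I$ is the local Fisher information. In contrast, Student $t$ errors with unknown degrees of freedom, normal scale mixtures and homoscedastic symmetrized mixtures all have breakdown point zero. Thus exactly one of the five residual priors of Pati and Dunson (2014) is robust in this sense. A convex combination of two of them has breakdown point arbitrarily close to $1/2$.

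**Keywords** Breakdown point · Gaussian process · Huber contamination · Jensen–Shannon divergence · Misspecification · Probit stick-breaking process

## 1 Introduction

In nonparametric regression a response $y$ is related to covariates $x$ through

$$y=\eta(x)+z. \tag{1}$$

A standard Bayesian defense against bad data is to give the density of the residual $z$ a flexible prior, usually constrained to be symmetric so that $\eta$ is identified. The hope is that the residual density will absorb the outliers and leave $\eta$ alone. We ask whether this happens in the sense of Huber (1964) and Hampel (1971). If a fraction $\varepsilon$ of the responses comes from another source, how far can the posterior of $\eta$ be moved, and at what $\varepsilon$ does the displacement become unbounded?

Residual priors in common use include the $t$ family (West 1984), Dirichlet scale mixtures of normals (Chib and Greenberg 2010) and symmetrized location-scale mixtures (Tokdar 2006). Pati and Dunson (2014) let the mixture weights depend on $x$ through a probit stick-breaking (PSB) process, so that outliers are discounted locally. They compared five residual priors numerically and found the heteroscedastic symmetrized mixture the least sensitive. They proved consistency in the homoscedastic case and left the heteroscedastic case open. Their theorem, like those of Amewou-Atisso et al. (2003), Pelenis (2014) and Chae et al. (2019), assumes that the true residuals obey the identifying constraint. Contaminated data generally violate it.

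Much of the theory of Bayesian robustness concerns outliers that move to infinity under a parametric likelihood (O'Hagan 1979; Gagnon et al. 2020; Hamura et al. 2022). Han et al. (2026) allow a positive fraction of such outliers as the sample grows. Another approach replaces the likelihood by a robust loss (Hooker and Vidyashankar 2014; Altamirano et al. 2024). There are also warnings about learning the residual law. Diaconis and Freedman (1986) found inconsistency under a symmetrized Dirichlet prior. Lucas (1997) and Fernández and Steel (1999) showed that estimating the degrees of freedom of a $t$ model can produce unbounded influence and unbounded likelihoods. To our knowledge, neither the breakdown point nor the maximum bias has been found for a regression posterior with a nonparametric residual density.

The question concerns a misspecified model, so one expects the posterior to approach a Kullback–Leibler (KL) projection (Berk 1966; Kleijn and van der Vaart 2006; Shalizi 2009; Ramamoorthi et al. 2015). Here the model is neither convex nor compact, its densities can be arbitrarily peaked, and the projection may be nonunique and discontinuous in $x$. We prove a limit theorem that needs no entropy condition on the residual prior and no smoothness of the truth. It uses the duality between KL projections and e-variables (Grünwald et al. 2024; Larsson et al. 2025, who treat symmetry about a known point). The limit is a Jensen–Shannon analogue of the minimum Hellinger distance functional of Beran (1978). See Donoho and Liu (1988) on the robustness of minimum distance functionals.

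We obtain the following breakdown points. The first five labels are those of Pati and Dunson (2014).

| Residual prior | Breakdown point |
|---|---|
| P1: Student $t$, unknown scale and degrees of freedom | $0$ |
| P2a: heteroscedastic scale mixture | $0$ |
| P2b: heteroscedastic symmetrized location-scale mixture | $0.2271\ldots$ |
| P2c: homoscedastic scale mixture | $0$ |
| P2d: homoscedastic symmetrized location-scale mixture | $0$ |
| P3$(w)$: $(1-w)\,$P2a $+\;w\,$P2b | about $0.495$ at $w=0.1$; tends to $1/2$ as $w\downarrow0$ |

Among these priors, robustness requires both multimodality and dependence on $x$, even when the clean residuals are i.i.d. normal. The constant $0.2271$ is shared by every sufficiently rich prior on symmetric heteroscedastic residuals. We also find the exact first-order maximum bias. It is of order $\sqrt\varepsilon$, whereas the median achieves order $\varepsilon$. At the normal model, no symmetric residual prior that can learn a two-component scale mixture does better.

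Section 2 specifies the priors and Sect. 3 gives the limit theorem. Section 4 contains the robustness results and Sect. 5 discusses their scope. Proofs are in the Appendix.

## 2 Nonparametric regression modeling

### 2.1 Data structure and model

The pairs $(x_i,y_i)$ are i.i.d. from $P$. The covariate has an arbitrary law $Q$ on $\mathcal X=[0,1]^d$, and $y$ has conditional density $p_x$. Let $\mathcal P$ be the class of such $P$ with

$$\mathsf E\log(1+|y|)<\infty,\qquad \mathsf E\log_+p_x(y)<\infty. \tag{2}$$

A *family* $f=(f_x)$ is a jointly measurable collection of densities on $\mathbb R$. It is *constant* if it does not depend on $x$. The working model is (1) with $z\mid x\sim f_x$. Except in Sect. 4.4, $\eta$ and $f$ are independent under the prior $\Pi$. For Borel $B\subset C(\mathcal X)$ put

$$N_n(B)=\int 1_B(\eta)\prod_{i=1}^n\frac{f_{x_i}\{y_i-\eta(x_i)\}}{p_{x_i}(y_i)}\,d\Pi(\eta,f),\qquad N_n=N_n\{C(\mathcal X)\}.$$

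The posterior is $\Pi_n(B)=N_n(B)/N_n$. It *concentrates on* $B$ if $\Pi_n(B)\to1$ almost surely.

Write $K(p,q)=\int p\log(p/q)$ and

$$K(P;\eta,f)=\int K\{p_x,f_x(\cdot-\eta(x))\}\,Q(dx).$$

Let $\mathrm{kl}(a,b)$ be the KL divergence between Bernoulli laws, $H(t)=-t\log t-(1-t)\log(1-t)$, and $\phi_\sigma$ the $\mathrm N(0,\sigma^2)$ density. Symmetrization about $\theta$ is denoted by

$$S_\theta p(y)=\{p(y)+p(2\theta-y)\}/2.$$

### 2.2 Prior on the regression function

The following is assumed throughout. Here $\mathcal N(\delta,\Theta)$ is the covering number in the supremum norm.

**Assumption 1** Every nonempty open subset of $C(\mathcal X)$ has positive prior probability. There are Borel sets $\Theta_n$ such that $n^{-1}\log\Pi(\eta\notin\Theta_n)\to-\infty$ and $\log\mathcal N(\delta,\Theta_n)=o(n)$ for every $\delta>0$.

This covers the prior used in the consistency proof of Pati and Dunson (2014). That prior is a centered Gaussian process (GP) with kernel $e^{-\kappa\|x-x'\|^2}$, where $\Pr(\sqrt\kappa>r)\le\exp(-Dr^d\log^{d+2}r)$ for large $r$. The process has full support for each $\kappa>0$. Moreover, van der Vaart and van Zanten (2009, proof of Theorem 3.1) construct, for large $r$, small $t$ and $M^2\ge Cr^d\log^{1+d}(r/t)$, a set $\Theta$ with

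$$\Pi(\eta\notin\Theta)\le\Pr(\sqrt\kappa>r)+e^{-M^2/8},\qquad \log\mathcal N(3t,\Theta)\le Cr^d\log^{1+d}(Mr/t).$$

Assumption 1 follows on taking $t=1/n$, $M^2=n\log n$ and $r^d=n/\log^{d+3/2}n$.

### 2.3 Priors for the residual distribution

*P1. Student $t$ errors.* The residual density is $t_{\nu,\sigma}$, and the prior on the degrees of freedom and scale has support $(0,\infty)^2$.

*P2. PSB mixtures.* These have the form

$$f_x(z)=\sum_{h\ge1}\pi_h(x)\frac{\phi_{\sigma_h}(z-\mu_h)+\phi_{\sigma_h}(z+\mu_h)}2,\qquad \pi_h(x)=\Phi\{\alpha_h(x)\}\prod_{l<h}[1-\Phi\{\alpha_l(x)\}],$$

with $\sigma_h^{-2}\sim\mathrm{Ga}(\alpha_\tau,\beta_\tau)$.

- In P2a and P2c, $\mu_h=0$. In P2b and P2d, $\mu_h$ is normal.
- In P2a and P2b, $\alpha_h$ is a GP with squared exponential kernel. In P2c and P2d, it is a normal variable not depending on $x$.

The shape $\alpha_\tau$ is fixed, and the other hyperparameters may have any proper prior. Given the hyperparameters, all these variables are independent and their laws do not depend on $h$.

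*P3$(w)$. Scale mixtures with side components.* For fixed $w\in(0,1]$, let $f_x=(1-w)f^a_x+wf^b_x$, with $f^a$ and $f^b$ drawn independently from P2a and P2b. In particular, P3(1) is P2b.

Let $\mathcal S$ be the densities symmetric about zero, and $\mathcal U\subset\mathcal S$ the scale mixtures of centered normals. Under P3$(w)$, every $f_x$ lies in the convex class

$$\mathcal C_w=\{(1-w)u+ws:\ u\in\mathcal U,\ s\in\mathcal S\}.$$

The next definition replaces KL support, which is too restrictive for heavy-tailed data.

**Definition 1** A residual prior *reaches* the family $f$ if, for every $P\in\mathcal P$ and every bounded measurable $\eta$,

$$\liminf_n n^{-1}\log N_n\ge-K(P;\eta,f)\quad\text{a.s.}$$

It is *$w$-rich* if it is concentrated on families in $\mathcal C_w$ and reaches $(1-w)u+ws$ for all families $u$ in $\mathcal U$ and $s$ in $\mathcal S$.

**Lemma 1** *P3$(w)$ is $w$-rich, so P2b is $1$-rich. P2a and P2c reach every constant family in $\mathcal U$. P2d reaches every constant family in $\mathcal S$. P1 reaches every constant $t$ family.*

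## 3 Convergence properties

For a density $p$ on $\mathbb R$ and $w\in(0,1]$, define

$$j_w(p,\theta)=\inf_{f\in\mathcal C_w}K\{p,f(\cdot-\theta)\},\qquad T_w(p)=\operatorname*{arg\,min}_{\theta\in\mathbb R}j_w(p,\theta).$$

**Lemma 2**

1. *$j_1(p,\theta)=K(p,S_\theta p)$, and $j_1\le j_w\le j_1+\log(1/w)\le\log(2/w)$.*
2. *$j_w$ is convex in $p$. If $t=\|p-p'\|_1/2$, then $|j_w(p,\theta)-j_w(p',\theta)|\le H(t)+t\log(2/w)$.*
3. *$j_w(p,\cdot)$ is continuous and tends to $\log(2/w)$ at $\pm\infty$. The set $T_w(p)$ is nonempty and compact.*

Thus $j_1(p,\theta)$ is the Jensen–Shannon divergence between $p$ and its reflection in $\theta$. Put

$$J_w(\eta)=\int j_w\{p_x,\eta(x)\}\,Q(dx),\qquad J_w^*=\int\min_\theta j_w(p_x,\theta)\,Q(dx).$$

**Theorem 1** *Let the residual prior be $w$-rich and let $P\in\mathcal P$. For every Borel set $B$, almost surely,*

$$\frac1n\log N_n\to-J_w^*,\qquad \limsup_n\frac1n\log\Pi_n(B)\le-\Big\{\inf_{\eta\in B}J_w(\eta)-J^*_w\Big\}.$$

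*Consequently, for every $\delta>0$ the posterior concentrates on*

$$\big\{\eta:\ Q[\operatorname{dist}\{\eta(x),T_w(p_x)\}>\delta]\le\delta\big\}.$$

A density has at most one center of symmetry, which gives the following.

**Corollary 1** *Suppose $P\in\mathcal P$ and $p_x$ is symmetric about $\eta_0(x)$ for every $x$. Under P2b the posterior concentrates on $\{\eta:Q(|\eta-\eta_0|>\delta)\le\delta\}$ for every $\delta>0$. The same holds under P3$(w)$ if the true residual densities lie in $\mathcal C_w$.*

For random designs and convergence in $Q$-probability, this answers the heteroscedastic consistency question of Pati and Dunson (2014). No continuity in $x$ or $y$ is required, and Cauchy tails are allowed.

## 4 Measures of robustness

### 4.1 Maximum bias and breakdown point

Fix a clean distribution $P_0\in\mathcal P$ with conditional density $f_0\{y-\eta_0(x)\}$, where $\eta_0$ is continuous and $f_0\in\mathcal S$. Let $\mathcal P_\varepsilon$ consist of all $P\in\mathcal P$ with the same $Q$ and

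$$p_x(y)=(1-\varepsilon)f_0\{y-\eta_0(x)\}+\varepsilon g_x(y)$$

for some family $g$.

**Definition 2** The *bias* at $P$ is the infimum of those $b$ for which the posterior concentrates on $\{\eta:Q(|\eta-\eta_0|>b)\le\delta\}$ for every $\delta>0$. The *maximum bias* $\mathrm{MB}(\varepsilon)$ is its supremum over $\mathcal P_\varepsilon$. The *breakdown point* is $\inf\{\varepsilon>0:\mathrm{MB}(\varepsilon)=\infty\}$.

We also use the pointwise quantity

$$m_w(f_0,\varepsilon)=\sup\big\{|\theta|:\ \theta\in T_w\{(1-\varepsilon)f_0+\varepsilon g\},\ g\text{ a density}\big\}.$$

By Theorem 1, $\mathrm{MB}(\varepsilon)\le m_w(f_0,\varepsilon)$ for every $w$-rich prior.

### 4.2 Heteroscedastic location-scale mixtures (P2b and P3)

**Theorem 2** *Let the residual prior be $w$-rich. Let $f_0\in\mathcal U$, or merely $f_0\in\mathcal S$ if $w=1$. The equation*

$$(1-\varepsilon)\log\frac{2(1-v)}{w}=\varepsilon\log\frac{2-w}{v},\qquad v=\min(\varepsilon,w), \tag{3}$$

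*has a unique root $\varepsilon_w$ in $(0,1/2)$. Both $\mathrm{MB}(\varepsilon)$ and $m_w(f_0,\varepsilon)$ are finite for $\varepsilon<\varepsilon_w$ and infinite for $\varepsilon>\varepsilon_w$. In particular, the breakdown point of P2b is the root $\varepsilon_1=0.22709\ldots$ of*

$$H(\varepsilon)=(1-\varepsilon)\log2 .$$

The constant has a simple explanation. A symmetric density centered at the clean data wastes half the mass it spends on one-sided outliers, at KL cost $\varepsilon\log2$. If it is instead centered midway between the clean data and a distant copy of them, it must give the two groups equal weight, at cost $\log2-H(\varepsilon)$. Breakdown occurs when the second cost is the smaller.

Capping the weight of the side components makes the second option more expensive. For small $w$, equation (3) gives

$$\varepsilon_w=\frac{\log\{2(1-w)/w\}}{\log\{2(1-w)/w\}+\log\{(2-w)/w\}}.$$

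Hence $\varepsilon_{0.1}=\log18/\log342\approx0.495$, and $\varepsilon_w\to1/2$ as $w\downarrow0$.

**Theorem 3**

*(a) In the setting of Theorem 2, suppose $f_0$ is absolutely continuous with $I=\int f_0'^2/f_0<\infty$. As $\varepsilon\to0$, both $\mathrm{MB}(\varepsilon)$ and $m_w(f_0,\varepsilon)$ equal*

$$\{1+o(1)\}\left(\frac{2\varepsilon\log2}{I}\right)^{1/2}.$$

*(b) Let $f_0=\phi_{\sigma_0}$. Consider any residual prior that is concentrated on symmetric families and reaches every constant two-component normal scale mixture. Then $\mathrm{MB}(\varepsilon)\ge\sigma_0(2\varepsilon\log2)^{1/2}$ for all $\varepsilon\in(0,1)$.*

At the normal model, P2b and P3$(w)$ therefore have the smallest first-order maximum bias in the class of part (b). Their protection is also local, as Theorem 1 immediately shows.

**Corollary 2** *Let the residual prior be $w$-rich, and let $P\in\mathcal P$ have*

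$$p_x=\{1-\varepsilon(x)\}f_{0x}\{\cdot-\eta_0(x)\}+\varepsilon(x)g_x.$$

*For every $\delta>0$, the posterior concentrates on functions that satisfy*

$$|\eta(x)-\eta_0(x)|\le m_w\{f_{0x},\varepsilon(x)\}+\delta$$

*outside a set of $Q$-measure at most $\delta$.*

The limiting error at $x$ depends only on the contamination and the residual density at $x$. This remains true if other regions contain nothing but outliers.

### 4.3 Unimodal and homoscedastic priors (P1, P2a, P2c and P2d)

**Theorem 4** *Let $\varepsilon\in(0,1)$.*

*(a) Suppose the residual prior is concentrated on symmetric unimodal families and reaches every constant $t$ family, as P1, P2a and P2c do. Let $\xi\in C(\mathcal X)$ and $\delta\in(0,1)$ be arbitrary. If $g_x=\phi_\sigma\{\cdot-\xi(x)\}$ with $\sigma>0$ small enough, the posterior concentrates on $\{\eta:Q(|\eta-\xi|>\delta)\le\delta\}$.*

*(b) Suppose the residual prior is concentrated on constant families and reaches every constant symmetric family, as P2d does. Let $Q$ be nonatomic. There is $r=r(\varepsilon)>0$ with the following property. For every $M$, some $P\in\mathcal P_\varepsilon$ makes the posterior concentrate on $\{\eta:Q(|\eta-\eta_0|>M)>r/2\}$.*

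*In both cases the breakdown point is zero.*

In (a), an arbitrarily small but tight group of observations takes over the whole regression function. A unimodal density can exploit such a group only by centering on it. In (b), outliers in one region create side modes, which the posterior then uses to explain the clean data in another region. The latter region is small, but its size does not depend on $M$, so the $L_1(Q)$ error is unbounded too.

Since P2a corresponds to $w=0$, the breakdown point of P3$(w)$ tends to $1/2$ as $w\downarrow0$ and drops to zero at the limit.

### 4.4 Outliers that change with the sample size

So far the contamination has been fixed and has had a density. A nested version of P3$(w)$ removes both restrictions.

Let $(\eta_k,f_k,V_k)$, $k\ge1$, be i.i.d. triples with independent coordinates. Draw $\eta_k$ from the prior of Sect. 2.2 conditioned on $\Theta_n$, $f_k$ from P2a, and $V_k$ uniformly from $(0,w)$. Define

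$$q_k(\cdot\mid x)=(1-V_k)f_{k,x}\{\cdot-\eta_k(x)\}+V_kS_{\eta_k(x)}q_{k+1}(\cdot\mid x). \tag{4}$$

Iterating (4) gives a convergent mixture of normals. The working model is $y\mid x\sim q_1$, with regression function $\eta=\eta_1$. Its residual densities lie in $\mathcal C_w$.

**Theorem 5** *Let $n$ clean observations come from $P\in\mathcal P$ with $p_x=f_{0x}\{\cdot-\eta_0(x)\}$, where $f_{0x}\in\mathcal U$ and $\eta_0$ is bounded. Let $\varepsilon\in(0,1)$. Add any nonrandom collection $O_n$ of at most $n\varepsilon/(1-\varepsilon)$ points of $\mathcal X\times\mathbb R$ for which the posterior under (4) is defined. For every $\delta>0$, this posterior concentrates on the functions satisfying*

$$\int j_w\{f_{0x},\eta(x)-\eta_0(x)\}\,Q(dx)\le c_w(\varepsilon)+\delta,$$

*where, with $v=\min(\varepsilon,w)$,*

$$c_w(\varepsilon)=\log\frac1{1-v}+\frac{\varepsilon}{1-\varepsilon}\log\frac2v.$$

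Since $c_w(0+)=0$, any $o(n)$ such outliers leave the posterior consistent. By Lemma 2(3), the fraction of the covariate space on which $\eta$ can be displaced arbitrarily far is at most $c_w(\varepsilon)/\log(2/w)$. For $w=0.1$, this is less than one whenever $\varepsilon\le0.49$.

## 5 Discussion

Heavy tails protect a regression against scattered outliers. Once the shape of the residual density is learned, the model also needs somewhere to put structured outliers, or it will move $\eta$ to fit them. P3$(w)$ provides such a place with a small change to existing priors.

The constants in Theorems 2–4 are asymptotic in Huber's sense: $n\to\infty$ first, and the supremum over contaminations is taken afterwards. Condition (2) excludes point masses. If independent normal noise of any fixed positive variance is added to the responses, every contaminating law with a logarithmic moment satisfies (2), and $\varepsilon_w$ is unchanged.

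We do not claim that P2b is robust uniformly over contaminations that vary with $n$. Theorem 5 gives such uniformity for a different prior. Its constant is not claimed to be sharp, and it does not cover outliers chosen after seeing the clean sample. Contraction rates under contamination remain open.

## Appendix: proofs of main results

A symmetric unimodal density satisfies $u(z)\le1/(2|z|)$. Hence, if $A$ is an interval of length $\ell$ at distance $D>0$ from the origin,

$$\int_Af\le\frac w2+\frac{\ell}{2D}\qquad(f\in\mathcal C_w). \tag{5}$$

*Proof of Lemma 1* Fix $P\in\mathcal P$, a measurable $\eta$ with $|\eta|\le M$, and a family $f$ of the stated kind with $K(P;\eta,f)<\infty$. Fix $\gamma\in(0,1)$. We treat the mixture priors first.

*Step 1: the tail components.* Call the first $m$ terms of a PSB mixture its head, and suppose they leave weight at least $\gamma/2$ at every $x$. Let $\ell_n$ be the least positive integer with $2^{\ell_n}\ge\gamma n$. Let $E_n$ be the event that, for $j=1,\dots,\ell_n$,

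$$\|\alpha_{m+j}\|_\infty\le1,\qquad|\mu_{m+j}|\le1,\qquad e^{2^j}\le\sigma_{m+j}\le2e^{2^j}.$$

Given the hyperparameters, the $j$th requirement has probability at least $c\exp(-2\alpha_\tau2^j)$, with $c>0$ not depending on $j$. So for large $n$, $E_n$ has conditional probability at least $c^{\ell_n}e^{-8\alpha_\tau\gamma n}$.

Suppose $s=\log(e+|z|)\le\gamma n$, and take the least $j\ge1$ with $2^j\ge s$. Then $2j\le2^j\le2s$. On $E_n$, component $m+j$ has weight at least $(\gamma/2)\Phi(-1)^j\ge(\gamma/2)e^{-2j}$, and its density at $z$ is at least $e^{-2^j}/9$. It therefore contributes at least $(\gamma/18)(e+|z|)^{-4}$.

By (2), $\max_{i\le n}\log(1+|y_i|)=o(n)$ a.s. Thus, eventually, for every regression function bounded by $M+1$, the tail components contribute at least $\lambda(y_i)$ to the $i$th likelihood factor, where

$$\lambda(y)=(\gamma/18)(e+M+1+|y|)^{-4}.$$

This function does not depend on $m$. For P3$(w)$, impose $E_n$ on both mixtures.

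*Step 2: semicontinuity.* For integrable $q\ge0$, let

$$\Lambda(q)=\mathsf E\log\frac{p_x(y)}{q(x,y)+\lambda(y)}.$$

The integrand is at most $\log_+p_x(y)-\log\lambda(y)$, which is integrable by (2). By Fatou's lemma, $\limsup\Lambda(q^k)\le\Lambda(q)$ whenever $q^k\to q$ in $P$-probability.

*Step 3: the head.* Finite mixtures of the permitted kernels are $L_1$-dense in $\mathcal U$ and $\mathcal S$, respectively. A family can be approximated in $L_1(Q\times\mathrm{Leb})$ by families taking finitely many values. The indicators of a finite partition can in turn be approximated in $L_1(Q)$ by a strictly positive continuous partition of unity.

Using also the $L_1$-continuity of translation, we find continuous $\eta^k$ with $|\eta^k|\le M$, and finite mixtures $f^k$ with positive continuous weights, such that

$$q^k(x,y):=f^k_x\{y-\eta^k(x)\}\to f_x\{y-\eta(x)\}$$

in $L_1(Q\times\mathrm{Leb})$, and hence in $P$-probability. The weights can be taken constant when $f$ is constant. For P3$(w)$, approximate its two parts separately. By Step 2, we can fix $k$ with

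$$\Lambda\{(1-\gamma)q^k\}\le K(P;\eta,f)-\log(1-\gamma)+\gamma.$$

The stick-breaking ratios of $(1-\gamma)f^k$ lie in $(0,1)$, so it is a head with continuous $\alpha_h$. Let $U_\rho$ be the $\rho$-neighborhood of $\eta^k$ and of these head parameters. Let $q_\rho(x,y)$ be the infimum over $U_\rho$ of the head's contribution to the conditional density. As $\rho\downarrow0$, $q_\rho\to(1-\gamma)q^k$ pointwise. Fix $\rho<1$ so small that every head in $U_\rho$ leaves weight at least $\gamma/2$ and

$$\Lambda(q_\rho)\le K(P;\eta,f)-\log(1-\gamma)+2\gamma.$$

Given the hyperparameters, $U_\rho$ has positive probability and is independent of $E_n$. Restrict the hyperparameters to a set of positive probability on which this probability and $c$ are bounded away from zero. Then, eventually,

$$N_n\ge e^{-16\alpha_\tau\gamma n-o(n)}\prod_{i=1}^n\frac{q_\rho(x_i,y_i)+\lambda(y_i)}{p_{x_i}(y_i)}.$$

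Apply the strong law and let $\gamma\downarrow0$.

For P1, the conditional densities with $(\nu,\sigma)$ near a given value and regression function bounded by $M+1$ already exceed $c(e+|y|)^{-C}$. The same Fatou and neighborhood arguments then apply without Step 1. □

*Proof of Lemma 2* (1) If $q$ is symmetric about $\theta$, then $K(p,q)=K(p,S_\theta p)+K(S_\theta p,q)$. This identifies $j_1$. The inequalities follow from $\mathcal C_w\subset\mathcal S$, the candidate $(1-w)\phi_1(\cdot-\theta)+wS_\theta p$, and $S_\theta p\ge p/2$.

(2) Convexity follows from convexity of $\mathcal C_w$ and joint convexity of $K$. For continuity we use a mixing argument familiar from information theory (see Winter 2016). Write $p=(1-t)r+ta$ and $p'=(1-t)r+ta'$ with densities $r,a,a'$. By convexity,

$$j_w(p',\theta)\le(1-t)j_w(r,\theta)+t\log(2/w).$$

Since $p\ge(1-t)r$ and $p\ge ta$, we also have $K(p,q)\ge(1-t)K(r,q)+tK(a,q)-H(t)$. Hence $j_w(p,\theta)\ge(1-t)j_w(r,\theta)-H(t)$. Subtract, and then exchange $p$ and $p'$.

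(3) Continuity follows from (2), because $j_w(p,\theta)=j_w\{p(\cdot+\theta),0\}$. Data processing on $[-R,R]$ and (5) give, for large $R$,

$$\liminf_{|\theta|\to\infty}j_w(p,\theta)\ge\mathrm{kl}\Big(\int_{-R}^Rp,\ \frac w2\Big).$$

The right side tends to $\log(2/w)$ as $R\to\infty$. Finally, $\iint p(y)p(2\theta-y)\,dy\,d\theta=1/2$, so $p$ overlaps its reflection in some $\theta$. There $j_1<\log2$, and hence $j_w<\log(2/w)$. The minimum is thus attained, on a compact set. □

Two further lemmas are needed for Theorem 1. In the first, $\Pi$ may be any nonrandom sequence of joint priors on $(\eta,f)$ with $n^{-1}\log\Pi(\eta\notin\Theta_n)\to-\infty$.

**Lemma 3** *Let $\Pi$ be concentrated on $f\in\mathfrak F$. Suppose there are measurable functions $\psi_\eta(x,z)$, $\eta\in B$, that are uniformly bounded and uniformly equicontinuous in $z$, with*

$$\iint e^{\psi_\eta(x,z)}f_x(z)\,dz\,Q(dx)\le1\quad(f\in\mathfrak F),\qquad \mathsf E\,\psi_\eta\{x,y-\eta(x)\}\ge c.$$

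*Then $\limsup n^{-1}\log N_n(B)\le-c$ a.s.*

*Proof* Fix $\gamma>0$. Partition $B\cap\Theta_n$ into $e^{o(n)}$ Borel cells $B_k$ with representatives $\eta_k\in B_k$. Take the cells so small that shifting $z$ by at most their diameter changes each $\psi_\eta$ by at most $\gamma$. Apply Hoeffding's inequality at the representatives, followed by a union bound and the Borel–Cantelli lemma. Almost surely, for large $n$,

$$\sum_{i=1}^n\psi_{\eta_k}\{x_i,y_i-\eta(x_i)\}\ge n(c-2\gamma)\quad\text{for all }k\text{ and all }\eta\in B_k.$$

Hence $N_n(B\cap\Theta_n)\le e^{-n(c-2\gamma)}Z_n$, where

$$Z_n=\sum_k\int1_{B_k}(\eta)\prod_{i=1}^n\frac{e^{\psi_{\eta_k}\{x_i,y_i-\eta(x_i)\}}f_{x_i}\{y_i-\eta(x_i)\}}{p_{x_i}(y_i)}\,d\Pi .$$

By Fubini's theorem, $\mathsf EZ_n\le1$ and $\mathsf EN_n(\Theta_n^c)\le\Pi(\eta\notin\Theta_n)$. Markov's inequality and Borel–Cantelli then give, eventually,

$$Z_n\le n^2,\qquad N_n(\Theta_n^c)\le n^2\,\Pi(\eta\notin\Theta_n). \tag{6}$$

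Let $\gamma\downarrow0$. □

**Lemma 4** *For every density $p$ and $\gamma>0$, there is a bounded uniformly continuous $\psi$ with $\int\psi p>j_w(p,0)-\gamma$ and $\int e^\psi f\le1$ for all $f\in\mathcal C_w$.*

*Proof* Work on $\bar{\mathbb R}=[-\infty,\infty]$, with $\mathrm N(0,0)=\delta_0$ and $\mathrm N(0,\infty)=(\delta_{-\infty}+\delta_\infty)/2$. Let $\bar{\mathcal C}$ consist of the measures

$$F=(1-w)\int\mathrm N(0,\sigma^2)\,G(d\sigma)+wF',$$

where $G$ is a probability on $[0,\infty]$ and $F'$ is a symmetric probability on $\bar{\mathbb R}$. This set is convex and weakly compact, and contains $\mathcal C_w$. The absolutely continuous part of each $F\in\bar{\mathcal C}$ is dominated by a member of $\mathcal C_w$. Therefore $K(p,F)\ge j_w(p,0)$.

The Donsker–Varadhan formula can be written

$$K(p,F)=\sup_{\psi\in C(\bar{\mathbb R})}\Big\{\int\psi p-\int e^\psi dF+1\Big\}.$$

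The expression in braces is continuous and concave in $\psi$, and continuous and affine in $F$. By the minimax theorem (Sion 1958), some $\psi$ satisfies $\int\psi p-m+1>j_w(p,0)-\gamma$, where $m=\max_{F\in\bar{\mathcal C}}\int e^\psi dF$. Since $\log m\le m-1$, the function $\psi-\log m$ has the required properties. □

*Proof of Theorem 1* By Lemma 2, $j_w(p_x,\theta)$ is bounded, measurable in $x$ and continuous in $\theta$.

*Upper bound.* We show that

$$\limsup_n n^{-1}\log N_n(B)\le-\inf_BJ_w\quad\text{a.s.} \tag{7}$$

for any sequence of priors as in Lemma 3 that is concentrated on families in $\mathcal C_w$.

Fix $\gamma\in(0,1/4)$. The law of $p_x$ in the Polish space $L_1(\mathbb R)$ is tight, so $Q(p_x\in\mathcal K)\ge1-\gamma$ for some compact set $\mathcal K$ of densities. We define functions $\psi_{x,\theta}(z)$ in three cases.

If $p_x\notin\mathcal K$, put $\psi_{x,\theta}=0$.

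Next, let $\chi$ be Lipschitz with $1_{[-R,R]}\le\chi\le1_{[-R-1,R+1]}$, and put

$$\zeta=\log\{\gamma+(1-2\gamma)(2/w)\chi\}.$$

Since $\mathcal K$ is uniformly tight, we can choose $R$ so that

$$\int\zeta p\ge\log(2/w)+\log(1-2\gamma)-\gamma\qquad(p\in\mathcal K).$$

By (5), there is $L$ such that $\int e^{\zeta(z+\theta)}f(z)\,dz\le1$ for $|\theta|>L$ and $f\in\mathcal C_w$. For $p_x\in\mathcal K$ and $|\theta|>L$, put $\psi_{x,\theta}=\zeta(\cdot+\theta)$.

Finally, the set $\{p(\cdot+\theta):p\in\mathcal K,\ |\theta|\le L\}$ is compact in $L_1$. By Lemma 2(2), the strict inequality of Lemma 4 persists on a neighborhood of $p$. So a finite list of functions from Lemma 4 serves this whole set. For $p_x\in\mathcal K$ and $|\theta|\le L$, let $\psi_{x,\theta}$ be the first in the list that serves $p_x(\cdot+\theta)$.

The functions $\psi_\eta(x,z)=\psi_{x,\eta(x)}(z)$ satisfy the conditions of Lemma 3, and

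$$\mathsf E\,\psi_\eta\{x,y-\eta(x)\}\ge J_w(\eta)-\gamma\log(2/w)+\log(1-2\gamma)-\gamma .$$

Letting $\gamma\downarrow0$ proves (7).

*Lower bound.* Choose a bounded measurable $\eta$ with $J_w(\eta)\le J_w^*+\gamma$. To do so, select a rational near-minimizer at each $x$ and truncate. Put $\tilde p_x=p_x\{\cdot+\eta(x)\}$. Let $(u^k,s^k)$ be an $L_1$-dense sequence in $\mathcal U\times\mathcal S$, and set

$$f^k_x=(1-w)u^k+w\{(1-\gamma)s^k+\gamma S_0\tilde p_x\}.$$

Then $\log(\tilde p_x/f_x^k)\le\log\{2/(w\gamma)\}$. Fatou's lemma along almost everywhere convergent subsequences gives

$$\inf_kK(\tilde p_x,f^k_x)\le j_w\{p_x,\eta(x)\}-\log(1-\gamma).$$

Let $k(x)$ be the first index attaining this bound to within $\gamma$. The prior reaches the family $f_x^{k(x)}$, so

$$\liminf_n n^{-1}\log N_n\ge-J_w^*-2\gamma+\log(1-\gamma).$$

Let $\gamma\downarrow0$ and combine with (7) to obtain the first two assertions.

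*Concentration.* Let $\Delta(x)$ be the infimum of $j_w(p_x,\theta)-\min j_w(p_x,\cdot)$ over $\theta$ at distance more than $\delta$ from $T_w(p_x)$. By Lemma 2(3), $\Delta(x)>0$. Choose $c>0$ with $Q(\Delta<c)\le\delta/2$. Every $\eta$ outside the stated set has $J_w(\eta)-J_w^*\ge c\delta/2$. □

For the next two theorems put $v=\min(\varepsilon,w)$ and

$$a_w(\varepsilon)=\mathrm{kl}(1-\varepsilon,w/2),\qquad b_w(\varepsilon)=\mathrm{kl}(\varepsilon,v)+\varepsilon\log2.$$

**Lemma 5** *Let $p_m$ be densities and $A_m\subset(\theta_m,\infty)$ Borel sets with $\int_{A_m}p_m\to\varepsilon\in(0,1)$ and $\int_{2\theta_m-A_m}p_m\to0$. If $w<1$, suppose also that $\sup_{u\in\mathcal U}\int_{A_m}u(y-\theta_m)\,dy\to0$. Then*

$$\liminf_m j_w(p_m,\theta_m)\ge b_w(\varepsilon).$$

*Proof* A member of $\mathcal C_w$ centered at $\theta_m$ gives masses $(t/2,\,t/2,\,1-t)$ to $A_m$, its reflection and the remainder, where $t\le w+o(1)$ uniformly. The masses under $p_m$ tend to $(\varepsilon,0,1-\varepsilon)$. By data processing and lower semicontinuity, the limit inferior is at least

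$$\min_{t\le w}\mathrm{kl}(\varepsilon,t)+\varepsilon\log2=b_w(\varepsilon).\qquad\square$$

*Proof of Theorem 2* The left side of (3) minus its right side equals $a_w-b_w$. On $(0,1/2]$, $a_w$ is strictly decreasing and $b_w$ is strictly increasing. Their difference tends to $\log(2/w)>0$ at zero. At $1/2$ it equals

$$\frac12\log\frac{2v(1-v)}{w(2-w)}<0.$$

So there is a unique root $\varepsilon_w$.

Let $p=(1-\varepsilon)f_0+\varepsilon g$. The density $(1-v)f_0+vS_0g$ belongs to $\mathcal C_w$. The log-sum inequality and $S_0g\ge g/2$ give

$$j_w(p,0)\le b_w(\varepsilon). \tag{8}$$

Suppose $\varepsilon<\varepsilon_w$. For large $R$, and then large $|\theta|$, data processing and (5) give

$$j_w(p,\theta)\ge\mathrm{kl}\Big\{(1-\varepsilon)\int_{-R}^Rf_0,\ \frac w2+\frac R{|\theta|-R}\Big\}.$$

The right side does not involve $g$ and can be made arbitrarily close to $a_w(\varepsilon)>b_w(\varepsilon)$. By (8), all minimizers lie in a bounded set that does not depend on $g$.

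Suppose now that $\varepsilon>\varepsilon_w$. The contamination neighborhoods are nested, so we may assume $\varepsilon\le1/2$. Take

$$g_L=\frac{(1-w)f_0(\cdot-L)+(w/2)f_0(\cdot-2L)}{1-w/2},\qquad p_L=(1-\varepsilon)f_0+\varepsilon g_L .$$

The density $(w/2)f_0+(1-w/2)g_L$ is a member of $\mathcal C_w$ centered at $L$. By the log-sum inequality, $j_w(p_L,L)\le a_w(\varepsilon)$.

Apply Lemma 5 to the set of points within $\sqrt L$ of $L$ or of $2L$. For every $M$ it yields

$$\liminf_{L\to\infty}\ \inf_{|\theta|\le M}j_w(p_L,\theta)\ge b_w(\varepsilon)>a_w(\varepsilon).$$

Hence $T_w(p_L)$ is disjoint from $[-M,M]$ for large $L$. The distribution with $p_x=p_L\{\cdot-\eta_0(x)\}$ lies in $\mathcal P_\varepsilon$, and by Theorem 1 its bias is at least $M$. □

*Proof of Theorem 3* (a) *Upper bound.* Let $\varepsilon\le w$, $p=(1-\varepsilon)f_0+\varepsilon g$ and $\theta\in T_w(p)$. By (8),

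$$j_1(p,\theta)\le\varepsilon\log2. \tag{9}$$

Lemma 2(2) then gives $j_1(f_0,\theta)\le H(\varepsilon)+2\varepsilon\log2$. The function $j_1(f_0,\cdot)$ is continuous, vanishes only at zero and has a positive limit at infinity. So $\theta\to0$ as $\varepsilon\to0$, uniformly in $g$.

Let $\psi\in C_c^\infty(\mathbb R)$ be odd. For small $\theta$, the function $1-\theta\psi$ is positive and integrates to one against every symmetric density. Jensen's inequality and Taylor expansion give, uniformly in $g$,

$$j_1(p,\theta)\ge\int p(y)\log\{1-\theta\psi(y-\theta)\}\,dy=\theta^2\int f_0\Big(\psi'-\frac{\psi^2}2\Big)+O(|\theta|^3+\varepsilon|\theta|).$$

With $\rho=-f_0'/f_0$, the last integral equals $I/2-\frac12\int f_0(\psi-\rho)^2$. Since $\rho$ is odd, this can be made arbitrarily close to $I/2$. Comparison with (9) gives $\theta^2\le\{1+o(1)\}\,2\varepsilon\log2/I$.

*Lower bound.* We first show that

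$$j_w(f_0,\theta)\le I\theta^2/2+o(\theta^2). \tag{10}$$

Use the candidate

$$q_\theta=(w/2)f_0+(1-w)f_0(\cdot-\theta)+(w/2)f_0(\cdot-2\theta).$$

We have

$$K(f_0,q_\theta)=\int\Gamma(q_\theta/f_0)\big(\sqrt{q_\theta}-\sqrt{f_0}\big)^2,\qquad\Gamma(r)=\frac{r-1-\log r}{(\sqrt r-1)^2}.$$

The function $\Gamma$ extends continuously to $[w/2,\infty]$, with $\Gamma(1)=2$. Almost everywhere, $q_\theta=f_0-\theta f_0'+o(\theta)$. Also,

$$\big|\sqrt{q_\theta}-\sqrt{f_0}\big|\le\sum_{l=1}^2\big|\sqrt{f_0(\cdot-l\theta)}-\sqrt{f_0}\big|.$$

Since $I<\infty$, the right side divided by $|\theta|$ converges in $L_2$, and its limit vanishes a.e. on $\{f_0=0\}$. Generalized dominated convergence gives $K(f_0,q_\theta)/\theta^2\to I/2$, which proves (10).

For $\theta>0$ put $p^\sigma=(1-\varepsilon)f_0+\varepsilon\phi_\sigma(\cdot-\theta)$. Apply Lemma 5 with $w=1$ and $A=[\theta-\sqrt\sigma,\theta+\sqrt\sigma]$. For $0<\theta'<\theta$ it gives

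$$\liminf_{\sigma\to0}\ \inf_{|t|\le\theta'}j_1(p^\sigma,t)\ge\varepsilon\log2. \tag{11}$$

Fix $\gamma\in(0,1)$ and take $\theta^2=2(1-\gamma)\varepsilon\log2/I$. For small $\varepsilon$, convexity and (10) give, for every $\sigma$,

$$j_w(p^\sigma,\theta)\le j_w(f_0,\theta)<\varepsilon\log2.$$

By (11) and $j_w\ge j_1$, the set $T_w(p^\sigma)$ misses $[-\theta',\theta']$ when $\sigma$ is small. Theorem 1, applied to $p_x=p^\sigma\{\cdot-\eta_0(x)\}$, gives $\mathrm{MB}(\varepsilon)\ge\theta'$. Let $\theta'\uparrow\theta$, and recall that $\gamma$ is arbitrary.

(b) Take $0<\theta'<\theta<\sigma_0(2\varepsilon\log2)^{1/2}$, and use $p_x=p^\sigma\{\cdot-\eta_0(x)\}$ again. The prior reaches $(1-\varepsilon)\phi_{\sigma_0}+\varepsilon\phi_\sigma$. Taking $\eta=\eta_0+\theta$ in Definition 1 and using convexity of $K$,

$$\liminf_n n^{-1}\log N_n\ge-\theta^2/(2\sigma_0^2).$$

Let $B=\{\eta:Q(|\eta-\eta_0|>\theta')\le\delta\}$. By (11), $\inf_BJ_1>\theta^2/(2\sigma_0^2)$ when $\sigma$ and $\delta$ are small. Then (7) with $w=1$ shows that $\Pi_n(B)\to0$. Hence $\mathrm{MB}(\varepsilon)\ge\theta'$, and the claim follows. □

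*Proof of Theorem 4* (a) For $\sigma\le1$ we have $t_{\nu,\sigma}\ge\sigma^\nu t_{\nu,1}$. By convexity of $K$,

$$K(P;\xi,t_{\nu,\sigma})\le(1-\varepsilon)K(P_0;\xi,t_{\nu,\sigma})+\varepsilon K(\phi_1,t_{\nu,1})\le\nu\log(1/\sigma)+C_\nu. \tag{12}$$

The constant $C_\nu$ is finite by (2) and does not depend on $\sigma$.

Let $B=\{\eta:Q(|\eta-\xi|>\delta)>\delta\}$ and $\sigma\le\delta/4$. Take a Lipschitz $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. Where $|\eta(x)-\xi(x)|>\delta$, put

$$e^{\psi_\eta(x,z)}=\frac12+\frac\delta{8\sigma}\,\chi\Big\{\frac{z+\eta(x)-\xi(x)}\sigma\Big\},$$

and put $\psi_\eta=0$ elsewhere. The second term is supported on an interval of length $4\sigma$ at distance at least $\delta/2$ from zero. There a symmetric unimodal density is at most $1/\delta$. Hence $\int e^{\psi_\eta(x,z)}f_x(z)\,dz\le1$.

Since $\Pr\{|y-\xi(x)|\le\sigma\mid x\}\ge\varepsilon/2$, Lemma 3 applies to $B$ with

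$$c=\frac{\delta\varepsilon}2\log\frac\delta{4\sigma}-\log2.$$

For $\nu=\delta\varepsilon/4$ and small $\sigma$, this exceeds the right side of (12). Therefore $\Pi_n(B)\to0$.

(b) Put $r=(\varepsilon/2)^{2/\varepsilon}/8$ and choose $\mathcal X_1$ with $Q(\mathcal X_1)=r$. For $x\notin\mathcal X_1$, let $y-\eta_0(x)$ have the symmetric density

$$f_L=(1-\varepsilon)f_0+(\varepsilon/2)\{f_0(\cdot-L)+f_0(\cdot+L)\}.$$

For $x\in\mathcal X_1$, let it have density $(1-\varepsilon)f_0+\varepsilon f_0(\cdot-2L)$. Then $P\in\mathcal P_\varepsilon$.

Relative to $\eta^*=\eta_0+L1_{\mathcal X_1}$, the residual density is $f_L$ off $\mathcal X_1$ and at most $(2/\varepsilon)f_L$ on $\mathcal X_1$. Hence

$$\liminf_nn^{-1}\log N_n\ge-K(P;\eta^*,f_L)\ge-r\log(2/\varepsilon). \tag{13}$$

Let $B=\{\eta:Q(|\eta-\eta_0|>M)\le r/2\}$, and for $\eta\in B$ let $G=\{|\eta-\eta_0|\le M\}$. Take a Lipschitz $\chi$ with $1_{[7L/4,\infty)}\le\chi\le1_{[3L/2,\infty)}$, and put

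$$e^{\psi_\eta(x,z)}=1+\chi(z)\Big\{\frac1{4r}1_{G\cap\mathcal X_1}(x)-\frac12\,1_{G\setminus\mathcal X_1}(x)\Big\}.$$

Since $Q(G\setminus\mathcal X_1)\ge1/2$, the term in braces has nonpositive $Q$-integral. The first condition of Lemma 3 therefore holds for every constant family.

As $L\to\infty$, uniformly in $\eta\in B$ and in $x$,

$$\Pr\{y-\eta(x)\ge7L/4\mid x\}\to\varepsilon\ \text{ on }G\cap\mathcal X_1,\qquad \Pr\{y-\eta(x)\ge3L/2\mid x\}\to0\ \text{ on }G\setminus\mathcal X_1.$$

Also $Q(G\cap\mathcal X_1)\ge r/2$. So Lemma 3 applies with

$$c=\frac{r\varepsilon}2\log\frac1{4r}-o(1)=r\log\frac2\varepsilon+\frac{r\varepsilon}2\log2-o(1).$$

Comparison with (13) shows that $\Pi_n(B)\to0$ for large $L$. □

*Proof of Theorem 5* Let $M_n>0$ be the prior mean of $\prod_{(x,y)\in O_n}q_1(y\mid x)$. In (4), keep only the first term for clean observations, and use $q_1\ge(V_1/2)q_2$ for the points of $O_n$. The density $q_2$ has the same law as $q_1$ and is independent of $(\eta_1,f_1,V_1)$. So the marginal likelihood, divided by $\prod_{i\le n}p_{x_i}(y_i)$, is at least

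$$M_n\,N_n^a(\Theta_n)\,\frac1w\int_0^w(1-t)^n(t/2)^{n\varepsilon/(1-\varepsilon)}\,dt, \tag{14}$$

where $N_n^a$ refers to P2a and the clean sample. In particular, $M_n<\infty$.

The proof of Lemma 1 shows that P2a reaches every family in $\mathcal U$, and hence reaches $(f_{0x})$. Together with (6), this gives $N_n^a(\Theta_n)\ge e^{-o(n)}$ a.s. The integrand in (14) is maximized at $t=v$. Thus (14) is at least $M_n\exp\{-nc_w(\varepsilon)-o(n)\}$.

On the same scale, the numerator of the posterior probability of $B$ is $M_nN_n(B)$, where $N_n(B)$ is computed from the clean sample under the prior updated by $O_n$. The updated prior is nonrandom, and is concentrated on $\eta\in\Theta_n$ and on residual families in $\mathcal C_w$. Hence (7) applies. Taking $B=\{J_w>c_w(\varepsilon)+\delta\}$ gives posterior probability at most $e^{-n\delta+o(n)}$. □
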